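\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\semi}[1]{\mu_{\operatorname{sc},2\sqrt{#1}}}
\newcommand{\Unif}{\operatorname{Unif}}

\title[Free positive multiplicative Brownian motion via one residue]
{The distribution of free positive multiplicative Brownian motion via one residue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $\nu_t$ be the spectral distribution of the free positive multiplicative Brownian motion at time $t>0$.
Auer and Voit proved that $\nu_t$ is the image under the exponential map of the free additive convolution of the centered semicircle distribution with variance $t$ and the uniform distribution on $[-t/2,t/2]$.
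Their proof uses matrix diffusions, and a second proof by Auer rests on a double sum identity for Stirling numbers.
We give a short proof which needs neither.
The Laplace transform of the convolution is a single residue, and its values at the positive integers are the known moments of $\nu_t$.
Auer's formulas for the moments of the convolution and for the complex moments of $\nu_t$ are read off from the same residue.
\end{abstract}

\maketitle

\section{Introduction}

Consider a circular Brownian motion $(c_t)_{t\geq0}$ with $\tau(c_tc_t^*)=t$ in a filtered tracial $W^*$-probability space $(\mathcal{A},(\mathcal{A}_t)_{t\geq0},\tau)$, and let $(g_t)_{t\geq0}$ solve the free stochastic differential equation
$$
	dg_t=g_t\,dc_t\,,\qquad g_0=\mathbf{1}\,.
$$
The bounded positive operators $h_t:=g_{t/2}g_{t/2}^*$ form the {\it free positive multiplicative Brownian motion}.
Their spectral distributions $\nu_t$ are compactly supported and play the role of the log-normal distributions in free probability.
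Biane \cite{Biane1997a} found their moments:
\begin{equation}\label{eq_biane}
	\int x^n\,d\nu_t(x)=e^{nt/2}\,\frac1n\sum_{j=0}^{n-1}\binom{n}{j+1}\frac{(nt)^j}{j!}\,,\qquad n\geq1\,.
\end{equation}
Write $\semi{t}$ for the centered semicircle distribution with radius $2\sqrt t$, $\Unif_I$ for the uniform distribution on an interval $I$, and $\exp(\mu)$ for the push-forward of a measure $\mu$ under $x\mapsto e^x$.
Auer and Voit discovered that $\nu_t$ comes from a free additive convolution.

\begin{theorem}[\cite{AuerVoit2025}]\label{thm_main}
	For every $t>0$,
	$$
		\nu_t=\exp\bigl(\semi{t}\boxplus\Unif_{[-t/2,t/2]}\bigr)\,.
	$$
\end{theorem}

We know of two earlier proofs.
The one in \cite{AuerVoit2025} identifies the logarithms of the singular values of Brownian motion on $\operatorname{Gl}(N,\mathbb{C})$, up to scaling, with the eigenvalues of a Hermitian Brownian motion with drift, and then lets $N\to\infty$.
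The one by Auer \cite{Auer2025} compares \eqref{eq_biane} with the Laplace transform of
$$
	\mu_t:=\semi{t}\boxplus\Unif_{[-t,0]}\,.
$$
To obtain this transform, Auer first determines all moments of $\mu_t$ from a system of differential equations.
The induction step is a double sum identity for Stirling numbers, which is proved by Egorychev's method and transformations of hypergeometric functions and takes up most of that paper.

Here we compute the Laplace transform directly.
The point is that the Cauchy transform $G$ of $\Unif_{[-t,0]}$ is a logarithm, so that $e^{\alpha(z+tG(z))}=e^{\alpha z}(1+t/z)^{\alpha}$.
By Cauchy's formula and an integration by parts, the Laplace transform of $\mu_t$ at $\alpha\neq0$ is the coefficient of $z^{-1}$ in this product, divided by $\alpha t$.
This gives part (a) of the next theorem, which is all that Theorem \ref{thm_main} requires.
Part (b), the main result of \cite{Auer2025}, is then just the Taylor expansion of (a).
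It involves the {\it signed Stirling numbers of the first kind}, given by $x(x-1)\cdots(x-m+1)=\sum_{k=0}^m s(m,k)x^k$.

\begin{theorem}[\cite{Auer2025}]\label{thm_laplace}
	Let $t>0$.
	\begin{enumerate}
		\item[(a)] For $\alpha\in\mathbb{C}\setminus\{0\}$,
		\begin{equation}\label{eq_laplace}
			\int e^{\alpha x}\,d\mu_t(x)=\frac1\alpha\sum_{j=0}^{\infty}\binom{\alpha}{j+1}\frac{(\alpha t)^j}{j!}\,.
		\end{equation}
		\item[(b)] For $n\in\mathbb{N}_0$,
		$$
			\int x^n\,d\mu_t(x)=n!\sum_{j=\lceil n/2\rceil}^{n}\frac{t^j}{j!\,(j+1)!}\,s(j+1,n+1-j)\,.
		$$
	\end{enumerate}
\end{theorem}

The two theorems extend \eqref{eq_biane} to complex exponents.
Let $a^{(j)}:=a(a+1)\cdots(a+j-1)$, and let ${}_1F_1(a;b;x):=\sum_{j\geq0}\frac{a^{(j)}}{b^{(j)}}\frac{x^j}{j!}$ be Kummer's function.

\begin{corollary}[\cite{Auer2025}]\label{cor_main}
	For $t>0$ and $\alpha\in\mathbb{C}\setminus\{0\}$,
	$$
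		\int x^{\alpha}\,d\nu_t(x)
		=e^{\alpha t/2}\,\frac1\alpha\sum_{j=0}^{\infty}\binom{\alpha}{j+1}\frac{(\alpha t)^j}{j!}
		=e^{\alpha t/2}\,{}_1F_1(1-\alpha;2;-\alpha t)\,.
	$$
\end{corollary}

Our contribution is the proof of Theorem \ref{thm_laplace}; the passage from \eqref{eq_laplace} to Theorem \ref{thm_main} is as in \cite{Auer2025}.
The tools are classical.
The map $z\mapsto z+tG(z)$ is the standard device for free convolution with a semicircle distribution, see Biane \cite{Biane1997b}.
Lemma \ref{lem_contour} below is a form of Lagrange inversion, and it is the large $N$ counterpart of the contour integral of Br\'ezin and Hikami \cite{BrezinHikami1997} for Gaussian matrices with an external source.
Up to an affine change of variable, our particular map $z+\log(1+t/z)$ is the transformation $\mathbf{J}$ of Claeys and Wang \cite[(1.23)]{ClaeysWang2014}, who use it for equispaced sources.
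For the moments \eqref{eq_biane}, contour integral and coefficient representations can be found in \cite{DemniHamdi2013} and \cite[(2.2)]{Kabluchko2025}.

The proofs are given in the next section.
From free probability they use only \eqref{eq_biane} and the additivity of the $R$-transform, in the form \eqref{eq_R} below.
A short derivation of \eqref{eq_biane} is recalled in Remark \ref{rem_biane}.

\section{Proof of the results}\label{sec_proofs}

Fix $t>0$.
We write $[z^n]f(z)$ for the coefficient of $z^n$ in a Laurent series $f$.
We begin by reducing Theorem \ref{thm_main} and Corollary \ref{cor_main} to formula \eqref{eq_laplace}.

\begin{proof}[Proof of Theorem \ref{thm_main} and Corollary \ref{cor_main}]
	The measure $\semi{t}\boxplus\Unif_{[-t/2,t/2]}$ is the translate of $\mu_t$ by $t/2$.
	Hence its image $\tilde\nu_t$ under the exponential map satisfies, by \eqref{eq_laplace},
	\begin{equation}\label{eq_mellin}
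		\int x^{\alpha}\,d\tilde\nu_t(x)=e^{\alpha t/2}\,\frac1\alpha\sum_{j=0}^{\infty}\binom{\alpha}{j+1}\frac{(\alpha t)^j}{j!}\,,\qquad\alpha\in\mathbb{C}\setminus\{0\}\,.
	\end{equation}
	For a positive integer $\alpha=n$ the terms with $j\geq n$ vanish, and the right-hand side is that of \eqref{eq_biane}.
	Thus the compactly supported probability measures $\tilde\nu_t$ and $\nu_t$ have the same moments, so they are equal.
	The corollary is now \eqref{eq_mellin}, since $\frac1\alpha\binom{\alpha}{j+1}=(-1)^j\frac{(1-\alpha)^{(j)}}{(j+1)!}$ and $2^{(j)}=(j+1)!$.
\end{proof}

We turn to Theorem \ref{thm_laplace}.
Let $\rho$ be a compactly supported probability measure on $\mathbb{R}$.
Its {\it Cauchy transform} $G_\rho(z):=\int(z-x)^{-1}\,d\rho(x)=z^{-1}+O(z^{-2})$ is invertible near $\infty$, and its {\it $R$-transform} is $G_\rho^{-1}(w)-1/w$.
The $R$-transform is additive under $\boxplus$, and that of $\semi{t}$ is $tw$; see \cite{Voiculescu1986} or \cite[Lecture 12]{NicaSpeicher2006}.
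In other words, the compactly supported measure $\mu:=\semi{t}\boxplus\rho$ satisfies
\begin{equation}\label{eq_R}
	G_\mu^{-1}(w)=G_\rho^{-1}(w)+tw\qquad\text{for small }w\neq0\,.
\end{equation}

\begin{lemma}\label{lem_contour}
	Let $\rho$ be a compactly supported probability measure on $\mathbb{R}$, let $t>0$, and put $H(z):=z+tG_\rho(z)$.
	If $\gamma$ is a sufficiently large positively oriented circle centered at $0$, then for all $\alpha\in\mathbb{C}\setminus\{0\}$,
	$$
		\int e^{\alpha x}\,d\bigl(\semi{t}\boxplus\rho\bigr)(x)=\frac{1}{2\pi i\,\alpha t}\oint_\gamma e^{\alpha H(z)}\,dz\,.
	$$
\end{lemma}

\begin{proof}
	Let $\mu:=\semi{t}\boxplus\rho$.
	Taking $w=G_\rho(z)$ in \eqref{eq_R} gives $G_\mu(H(z))=G_\rho(z)$ for large $|z|$.
	Since $H(z)-z\to0$ as $z\to\infty$, the closed curve $H\circ\gamma$ winds once around every point of the support of $\mu$ when $\gamma$ is large.
	Cauchy's formula, the substitution $\zeta=H(z)$ and an integration by parts therefore give
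	$$
		2\pi i\int e^{\alpha x}\,d\mu(x)
		=\oint_{H\circ\gamma}e^{\alpha\zeta}G_\mu(\zeta)\,d\zeta
		=\oint_\gamma e^{\alpha H}H'\,G_\rho\,dz
		=-\frac1\alpha\oint_\gamma e^{\alpha H}G_\rho'\,dz\,.
	$$
	Finally, $-G_\rho'=(1-H')/t$, and $e^{\alpha H}H'$ integrates to zero along $\gamma$ because it is a derivative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_laplace}]
	(a) For $\rho=\Unif_{[-t,0]}$ and $|z|>t$ we have, with the principal branch of the logarithm,
	$$
		tG_\rho(z)=\int_{-t}^0\frac{dx}{z-x}=\log\Bigl(1+\frac tz\Bigr)\,.
	$$
	So by Lemma \ref{lem_contour} and the exponential and binomial series,
	$$
		\int e^{\alpha x}\,d\mu_t(x)
		=\frac1{\alpha t}\,[z^{-1}]\;e^{\alpha z}\Bigl(1+\frac tz\Bigr)^{\alpha}
		=\frac1{\alpha t}\sum_{j=0}^{\infty}\frac{\alpha^j}{j!}\binom{\alpha}{j+1}t^{j+1}\,.
	$$
	This is \eqref{eq_laplace}.

	(b) Inserting $\binom{\alpha}{j+1}=\frac1{(j+1)!}\sum_{k=1}^{j+1}s(j+1,k)\alpha^k$ into \eqref{eq_laplace} yields
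	$$
		\sum_{n=0}^{\infty}\frac{\alpha^n}{n!}\int x^n\,d\mu_t(x)
		=\sum_{j=0}^{\infty}\sum_{k=1}^{j+1}\frac{t^j\,s(j+1,k)}{j!\,(j+1)!}\,\alpha^{j+k-1}\,.
	$$
	The double series converges absolutely, as $\sum_k|s(j+1,k)|\,|\alpha|^k=|\alpha|^{(j+1)}\leq(j+1)!\,(1+|\alpha|)^{j+1}$.
	Its terms of degree $n$ in $\alpha$ are those with $k=n+1-j$, and then $1\leq k\leq j+1$ means $n/2\leq j\leq n$.
	Comparing coefficients proves (b).
\end{proof}

All three results are now proved.
We end with two remarks.

\begin{remark}\label{rem_general}
	Other parameters need no further work.
	Let $a>0$, $b<c$ and $\ell:=c-b$.
	Lemma \ref{lem_contour} with variance $a$ and $\rho=\Unif_{[-\ell,0]}$, followed by a translation by $c$, gives for $\alpha\neq0$
	$$
		\int e^{\alpha x}\,d\bigl(\semi{a}\boxplus\Unif_{[b,c]}\bigr)(x)
		=\frac{e^{\alpha c}}{\alpha a}\,[z^{-1}]\;e^{\alpha z}\Bigl(1+\frac{\ell}{z}\Bigr)^{\alpha a/\ell}
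		=e^{\alpha c}\,{}_1F_1\Bigl(1-\frac{\alpha a}{\ell};2;-\alpha\ell\Bigr)\,.
	$$
	Expanding in $\alpha$ as above, one recovers the moment formula of \cite[Remark 2.1]{Auer2025}.
\end{remark}

\begin{remark}\label{rem_biane}
	For completeness we recall the standard derivation of \eqref{eq_biane} from the definition of $h_t$.
	The process $y_t:=c_{t/2}+c_{t/2}^*$ is a semicircular Brownian motion, so $dy_t\,A\,dy_t=\tau(A)\,dt$ for adapted $A$.
	The free It\^o product rule \cite{BianeSpeicher1998} gives
	$$
		dh_t=g_{t/2}\,dy_t\,g_{t/2}^*+\tfrac12h_t\,dt\,,\qquad\text{and hence}\qquad
		dh_t\,h_t^{k-1}\,dh_t=\tau(h_t^k)\,h_t\,dt\quad(k\geq1)\,.
	$$
	Applying the rule to $h_t^n$, we see that $u_n(t):=e^{-nt/2}\tau(h_t^n)$, $n\geq1$, satisfies
	\begin{equation}\label{eq_ode}
		u_n'=\sum_{1\leq i<j\leq n}u_{j-i}\,u_{n-j+i}=\frac n2\sum_{k=1}^{n-1}u_ku_{n-k}\,,\qquad u_n(0)=1\,.
	\end{equation}
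	This system is triangular, so it has only one solution.
	Let $\phi(z):=(1+z)e^{tz}$ and
	$$
		v_n(t):=\frac1n\,[z^{n-1}]\,\phi(z)^n=\frac1n\sum_{j=0}^{n-1}\binom{n}{j+1}\frac{(nt)^j}{j!}\,.
	$$
	By Lagrange inversion \cite[Theorem 5.4.2]{Stanley1999}, the formal power series $\psi$ with $\psi(w)=w\,\phi(\psi(w))$ satisfies $[w^n]\psi^k=\frac kn[z^{n-k}]\phi^n$ for $n,k\geq1$.
	The case $k=1$ says that $\psi=\sum_{n\geq1}v_nw^n$.
	Since $\partial_t\phi=z\phi$, the case $k=2$ says that $v_n'=[z^{n-2}]\phi^n=\frac n2[w^n]\psi^2$.
	As also $v_n(0)=1$, the $v_n$ solve \eqref{eq_ode}.
	Therefore $u_n=v_n$, which is \eqref{eq_biane}.
\end{remark}

\end{document}
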